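\documentclass[11pt,a4paper]{amsart}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}
\usepackage[centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XC}{X_{\mathbb{C}}}
\newcommand{\cq}{c_{\mathrm{quad}}}

\begin{document}

\title[Limits of quadratic storage functions]{Limits of quadratic storage functions for generalized linear-quadratic problems with unbounded linear cost terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
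We determine for which linear cost terms strict dissipativity of a generalized linear-quadratic problem on a Hilbert space can be certified by a quadratic storage function. We assume exponential detectability, an invertible generator, bounded input and output operators and an elliptic control weight, and we admit every linear state cost that is continuous on the domain of the generator. Such a problem is always strictly dissipative with a convex, real analytic storage function. A quadratic storage function that is bounded from below exists if and only if the linear cost accumulated along each uncontrolled trajectory is, on the unit time interval, the sum of an absolutely convergent trigonometric series. This holds for all linear terms exactly when the shifted generator has a bounded $H^\infty$-calculus on a half-plane. We construct exponentially stable, analytic single-input systems with an unbounded linear cost term for which no polynomial storage function is bounded from below. Among analytic semigroups, a bound $O(|\log t|^{-\gamma})$ on the accumulated cost as $t\to0$, uniform for initial states in the unit ball, excludes this failure if and only if $\gamma\geq1$.

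\smallskip
\noindent\textbf{Keywords.} optimal control, strict dissipativity, infinite-dimensional system, storage function, Lyapunov inequality, functional calculus
\end{abstract}

\section{Introduction}

In the theory of dissipative systems founded by Willems \cite{Will72a,Will72b}, a storage function has two tasks. Its growth along trajectories must be dominated by the supply, and it must be bounded from below, so that only a finite amount can be extracted from any state. In optimal control the supply is the excess of the stage cost over its value at an equilibrium. If the first requirement holds with a margin, the problem is called strictly pre-dissipative, and if the second holds as well, strictly dissipative.

The lower bound matters in applications. Without state constraints, it is what turns the dissipation inequality into a turnpike estimate, see \cite{GruM16}, and it enters the stability analysis of economic model predictive control, see \cite{AnAR12,Grue13}. It is a real restriction when the cost contains linear terms, such as prices, because these force a linear part upon the storage function.

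For linear dynamics and costs with linear and quadratic terms one naturally looks for quadratic storage functions. In finite dimensions, Gr\"une and Guglielmi \cite{GruG18,GruG21} characterized their existence by detectability properties. Gr\"une, Muff and Schaller \cite{GMS21} began the study on Hilbert spaces. For an invertible generator they related strict pre-dissipativity to a Lyapunov inequality for an operator $P$, which they solved under detectability and spectral assumptions. For the lower bound they required $P$ itself to be elliptic. Gr\"une, Philipp and Schaller \cite{GPS22} removed the spectral assumptions. They also showed that a quadratic storage function bounded from below exists precisely when some solution $P\geq0$ has a Lagrange multiplier of the steady state problem in $\operatorname{ran}P^{1/2}$, and they named the difference between the two notions of dissipativity as a topic for further study. The linear terms are bounded in both papers. In related work on Lyapunov functions, it is known that coercive quadratic ones need not exist \cite{MirS23}, whereas detectability provides coercive ones in the form of equivalent norms \cite{CMW26}.

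This paper determines how far the quadratic approach of \cite{GMS21,GPS22} can be extended with respect to the linear term. We admit all linear state costs that are continuous on the domain of the generator, the set on which the dissipation inequality is posed. Prices on boundary values or boundary fluxes are typically of this kind. For exponentially detectable systems with invertible generator, bounded input and output operators and elliptic control weight we prove the following.
\begin{itemize}
\item There is always a quadratic storage function, and there is always a convex, real analytic storage function that is bounded from below (Theorem~\ref{thm:analytic}).
\item A storage function that is both quadratic and bounded from below exists if and only if the accumulated linear cost of each uncontrolled trajectory has an absolutely convergent trigonometric expansion on $[0,1]$ (Theorem~\ref{thm:main}). This criterion involves no unknown operator, and it depends only on the generator and the linear state cost.
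\item The criterion holds for all linear terms if and only if the shifted generator has a bounded $H^\infty$-calculus on a half-plane. For analytic semigroups this is equivalent to the existence of an elliptic $P$, so the condition of \cite{GMS21} is then necessary if all linear terms are to be covered. For general semigroups it is not (Corollary~\ref{cor:all} and Theorem~\ref{thm:pisier}).
\item A Dini condition on the accumulated cost is sufficient, and for analytic semigroups so is the modulus $|\log t|^{-1}$ (Theorem~\ref{thm:dini}). For each $\gamma<1$ there is a strictly dissipative problem with analytic semigroup and modulus $|\log t|^{-\gamma}$ for which every polynomial storage function is unbounded from below (Theorem~\ref{thm:example}).
\end{itemize}
Outright failure requires an unbounded linear term, and it cannot occur for quasi-contractive semigroups. For bounded linear terms $s$ a quantitative effect remains. After a normalization, the constants of the best quadratic storage function grow at most like $\log^2\|s\|$, and this exponent cannot be lowered, while those of the real analytic one stay bounded.

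Our main tool is a theorem of Bourgain \cite{Bour84} on the disc algebra. Its use for linking polynomially bounded operators to contractions is due to Bercovici and Prunaru \cite{BerP98}, see also \cite{Mlak74}. We further rely on results of Le Merdy \cite{LeM98}, Pisier \cite{Pis97} and Haase and Rozendaal \cite{HaaR13}. The semigroup in our main example is of the type used by Schwenninger \cite{Schw16} for lower bounds on the $H^\infty$-calculus.

After fixing the setting in Section~2, we construct the real analytic storage function in Section~3. Section~4 contains the characterization and Section~5 the sufficient conditions. The examples follow in Section~6 and some closing comments in Section~7.

\section{Problem setting}

Let $X$, $U$ and $Y$ be real Hilbert spaces. Complex spaces are covered by passing to the real part of the scalar product. Let $A:D(A)\subset X\to X$ generate a strongly continuous semigroup $(\cT(t))_{t\geq0}$, let $B\in L(U,X)$, $C\in L(X,Y)$ and $Q=C^*C$, and let $R\in L(U,U)$ be self-adjoint and elliptic, i.e., $R\geq c_RI$ with $c_R>0$.

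\begin{assumption}\label{as:main}
We have $0\in\rho(A)$, and $(A,C)$ is exponentially detectable, i.e., $A+LC$ generates an exponentially stable semigroup for some $L\in L(Y,X)$.
\end{assumption}

This assumption is in force throughout. We fix $\omega\geq0$ and $M\geq1$ such that
\[
\cS(t):=e^{-\omega t}\cT(t)\quad\text{satisfies}\quad\|\cS(t)\|\leq Me^{-t},
\]
and put $A_\omega=A-\omega I$. The letter $K$ denotes positive constants that may change from line to line and do not depend on the linear terms of the cost.

Given $v\in U$ and a linear functional $s:D(A)\to\R$ that is continuous in the graph norm, we set
\[
\ell(x,u)=\langle x,Qx\rangle+\langle u,Ru\rangle+s(x)+\langle v,u\rangle
\]
and study the optimal control problem (OCP)
\begin{equation}\label{OCP}
\min_{u\in L_2(0,T;U)}\int_0^T\ell(x(t),u(t))\,dt,\qquad\dot x=Ax+Bu,\quad x(0)=x_0.
\end{equation}
As $A$ is invertible, there is a unique $p\in X$ with
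\[
s(x)=\langle p,Ax\rangle\qquad\forall x\in D(A),
\]
and every $p\in X$ occurs. We call $s$ \emph{bounded} if $p\in D(A^*)$, in which case we identify $s$ with $A^*p\in X$. This is the case treated in \cite{GMS21,GPS22}. Along classical solutions,
\[
\int_0^Ts(x(t))\,dt=\langle p,x(T)-x_0\rangle-\int_0^T\langle p,Bu(t)\rangle\,dt,
\]
and the right-hand side gives a meaning to \eqref{OCP} for all mild solutions. In particular, the linear cost accumulated along the uncontrolled trajectory from $z\in X$ is
\[
J_z(t):=\langle p,\cT(t)z-z\rangle.
\]
An equilibrium is a pair $(x_e,u_e)\in D(A)\times U$ with $Ax_e+Bu_e=0$. We use the notions of \cite{GMS21}, without constraints.

\begin{definition}
A function $\lambda\in C^1(X,\R)$ that is bounded on bounded sets is a \emph{storage function} if there are an equilibrium $(x_e,u_e)$ and a continuous, strictly increasing $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$ such that
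\begin{equation}\label{eq:diss}
D\lambda(x)(Ax+Bu)\leq\ell(x,u)-\ell(x_e,u_e)-\alpha(\|x-x_e\|)\qquad\forall(x,u)\in D(A)\times U.
\end{equation}
The OCP is then \emph{strictly pre-dissipative} with storage function $\lambda$. It is \emph{strictly dissipative} with storage function $\lambda$ if, moreover, $\inf\lambda>-\infty$.
\end{definition}

A function on $X$ is \emph{polynomial} if it is a finite sum of continuous homogeneous polynomials, and \emph{quadratic} if these have degree at most two. Our first lemma is the usual shift to the optimal equilibrium, cf.\ \cite[Section 4]{GPS22}.

\begin{lemma}\label{lem:shift}
The cost $\ell$ has a unique minimizer $(x_e,u_e)$ among the equilibria, $\|x_e\|\leq K(\|p\|+\|v\|)$, and \eqref{eq:diss} can hold at no other equilibrium. With
\[
q:=p+2A^{-*}Qx_e
\]
we have, for all $(z,w)\in D(A)\times U$,
\begin{equation}\label{eq:shift}
\ell(x_e+z,u_e+w)-\ell(x_e,u_e)=\|Cz\|^2+\langle w,Rw\rangle+\langle q,Az+Bw\rangle.
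\end{equation}
Every storage function satisfies $D\lambda(x_e)=\langle q,\cdot\rangle$.
\end{lemma}
\begin{proof}
At the equilibrium $(-A^{-1}Bu,u)$ the cost equals $\|CA^{-1}Bu\|^2+\langle u,Ru\rangle+\langle v-B^*p,u\rangle$. This function is strongly convex, so it has a unique minimizer $u_e$, which depends linearly and continuously on $(p,v)$. The optimality condition reads $B^*q=2Ru_e+v$, and expanding $\ell$ gives \eqref{eq:shift}. If \eqref{eq:diss} holds at some equilibrium, inserting the minimizer for $(x,u)$ shows that this equilibrium is a minimizer, too.

Finally, \eqref{eq:diss} and \eqref{eq:shift} yield $D\lambda(x_e+\varepsilon z)Az\leq\varepsilon\|Cz\|^2+\langle q,Az\rangle$ for $\varepsilon>0$. We let $\varepsilon\to0$, replace $z$ by $-z$ and use that $A$ is onto.
\end{proof}

From now on, $(x_e,u_e)$ and $q$ are as in Lemma~\ref{lem:shift}. For a storage function that is bounded from below we set
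\[
d(\lambda)=\lambda(x_e)-\inf\lambda,\qquad\Lambda(\lambda)=\sup_{z\neq0}\frac{|\lambda(x_e+z)-\lambda(x_e)-\langle q,z\rangle|}{\|z\|^2}.
\]
Together with $q$, these numbers bound the quantity $\lambda(x_0)-\inf\lambda$ that appears in turnpike estimates. We combine them into
\[
c(\lambda):=(1+\Lambda(\lambda))\,d(\lambda)
\]
and let $\cq\in[0,\infty]$ be the infimum of $c(\lambda)$ over all quadratic storage functions that are bounded from below. All storage functions in this paper will be obtained from the next lemma, whose first step is as in \cite[Theorem 17]{GPS22}.

\begin{lemma}\label{lem:template}
There are a self-adjoint $P_0\geq0$ in $L(X,X)$ and $m,\kappa>0$, independent of $s$ and $v$, with the following property. If $W\in C^1(X,\R)$ satisfies
\begin{equation}\label{eq:W}
W(0)=0,\qquad\|DW(z)\|\leq\kappa\|z\|,\qquad W(\cS(t)z)\leq W(z)\qquad\forall z\in X,\ t\geq0,
\end{equation}
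then for all $(z,w)\in D(A)\times U$
\begin{equation}\label{eq:template}
2\langle P_0z,Az+Bw\rangle+DW(z)(Az+Bw)\leq\|Cz\|^2+\langle w,Rw\rangle-m\|z\|^2.
\end{equation}
Consequently, $\lambda_W(x_e+z):=\langle z,P_0z\rangle+\langle q,z\rangle+W(z)$ is a storage function with $\alpha(r)=mr^2$ and $\Lambda(\lambda_W)\leq\|P_0\|+\kappa$.
\end{lemma}
\begin{proof}
Let $P_L\geq0$ solve the Lyapunov equation $2\langle P_Lz,(A+LC)z\rangle=-\|z\|^2$, $z\in D(A)$, see \cite[Theorem 5.1.3]{CurZ95}. By Young's inequality there is $K_0>0$ with
\[
2\langle P_Lz,Az+Bw\rangle=-\|z\|^2+2\langle P_Lz,Bw-LCz\rangle\leq-\tfrac12\|z\|^2+K_0\big(\|Cz\|^2+\langle w,Rw\rangle\big).
\]
Put $P_0=P_L/(2K_0)$ and $m=1/(8K_0)$. The last condition in \eqref{eq:W} gives $DW(z)A_\omega z\leq0$. Hence
\[
DW(z)(Az+Bw)\leq\kappa\omega\|z\|^2+\kappa\|B\|\|z\|\|w\|\leq m\|z\|^2+\tfrac12\langle w,Rw\rangle
\]
if $\kappa$ is small enough. This proves \eqref{eq:template}. The remaining claims follow from \eqref{eq:shift} and \eqref{eq:W}.
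\end{proof}

\section{Strict dissipativity with a real analytic storage function}

To bound $\lambda_W$ from below, we need a function $W$ that compensates for the linear term and does not increase along $\cS$. The standard renorming $\sup_t\|\cS(t)z\|$ suggests a candidate, but this norm need not be differentiable. We use integral norms of increasing order instead.

\begin{theorem}\label{thm:analytic}
Let Assumption~\ref{as:main} hold. For all $s$ and $v$, the OCP is strictly pre-dissipative with a quadratic storage function. It is strictly dissipative with a convex, real analytic storage function $\lambda$ satisfying $c(\lambda)\leq K\|q\|^2$.
\end{theorem}
\begin{proof}
The choice $W=0$ in Lemma~\ref{lem:template} proves the first claim, and also the second one if $q=0$. Let $q\neq0$. Choose $q_j\in D(A^*)$ with $q_0=0$ and $\|q-q_j\|\leq4^{-j}\|q\|$, and put $r_j=q_j-q_{j-1}$. Then
\[
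q=\sum_{j\geq1}r_j,\qquad\|r_j\|\leq\varepsilon_j:=5\cdot4^{-j}\|q\|.
\]
Take $a_j\geq1$ so large that $r_j':=A_\omega^*r_j/a_j$ has norm at most $\varepsilon_j$, and then an even integer $n_j\geq2$ with $n_ja_j\leq2^{n_j}$. Define
\[
h_j(z)=\int_0^\infty\langle r_j,\cS(t)z\rangle^{n_j}+\langle r_j',\cS(t)z\rangle^{n_j}\,dt,\qquad N_j=h_j^{1/n_j}.
\]
Then $h_j$ is a continuous homogeneous polynomial that does not increase along $\cS$, and $N_j$ is a seminorm with $N_j(z)\leq M\varepsilon_j\|z\|$. The function $y(t)=\langle r_j,\cS(t)z\rangle$ has derivative $a_j\langle r_j',\cS(t)z\rangle$. Therefore $y(0)^{n_j}=-n_j\int_0^\infty y^{n_j-1}\dot y\,dt\leq n_ja_jh_j(z)$, which gives
\begin{equation}\label{eq:rj}
|\langle r_j,z\rangle|\leq2N_j(z).
\end{equation}

Let $\delta=8M^2\|q\|^2/\kappa$, $\delta_j=2^{-j}\delta$ and
\[
W_j=(\delta_j^{n_j}+h_j)^{1/n_j}-\delta_j,\qquad W=2\sum_{j\geq1}W_j.
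\]
Each $W_j$ is real analytic and does not increase along $\cS$. It is convex, because $W_j+\delta_j$ is the $n_j$-norm of the pair $(\delta_j,N_j)$. Moreover, $\max\{0,N_j-\delta_j\}\leq W_j\leq N_j$, and H\"older's inequality yields
\[
|DW_j(z)z'|\leq\Big(\frac{N_j(z)}{W_j(z)+\delta_j}\Big)^{n_j-1}N_j(z')\leq\frac{N_j(z)N_j(z')}{\delta_j}\leq\frac{M^2\varepsilon_j^2}{\delta_j}\|z\|\|z'\|.
\]
Since $2\sum_jM^2\varepsilon_j^2/\delta_j=\frac{50}{7}M^2\|q\|^2/\delta\leq\kappa$, the function $W$ is convex, belongs to $C^1(X,\R)$ and satisfies \eqref{eq:W}. By \eqref{eq:rj} we have $W(z)\geq|\langle q,z\rangle|-2\delta$. Thus $\lambda_W$ is a convex storage function with $d(\lambda_W)\leq2\delta$, and $c(\lambda_W)\leq K\|q\|^2$.

It remains to show that $W$ is real analytic. On the complexification $\XC$ we still have $|h_j(z)|\leq(M\varepsilon_j\|z\|)^{n_j}$. Fix a ball in $\XC$. As $\varepsilon_j/\delta_j\to0$, we have $|h_j|\leq\frac14\delta_j^{n_j}$ on this ball for all but finitely many $j$. For these $j$ the function $W_j$ extends holomorphically to the ball with $|W_j|\leq\delta_j$, so their sum is holomorphic there. The finitely many other terms are real analytic.
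\end{proof}

\section{A Fourier condition for quadratic storage functions}

We extend functions $g\in L_1(0,\infty;\mathbb{C})$ by zero to $\R$, and the scalar product of $X$ bilinearly to $\XC$. Let $\cL g$ be the Laplace transform and $\hat g(\xi)=\cL g(i\xi)$ the Fourier transform of $g$. We put
\[
\cG=\{g\in L_1(0,\infty;\mathbb{C}):\|\hat g\|_\infty\leq1\},\qquad F_gz=\int_0^\infty g(t)\cS(t)z\,dt,
\]
and for $r\in X$
\[
|r|_*:=\sup\{|\langle r,F_gz\rangle|:g\in\cG,\ z\in X,\ \|z\|\leq1\}\in[0,\infty].
\]
Clearly, $|\sum r_j|_*\leq\sum|r_j|_*$ whenever $\sum r_j$ converges in $X$. If $r\in D(A^*)$, then $y(t)=\langle r,\cS(|t|)z\rangle$ satisfies $\|\hat y\|_{L_1}\leq K\|y\|_{H^1(\R)}\leq K\|A^*r\|\|z\|$. Fourier inversion and Lemma~\ref{lem:shift} thus give
\begin{equation}\label{eq:smooth}
|r|_*\leq K\|A^*r\|\quad\forall r\in D(A^*),\qquad|q-p|_*\leq K(\|p\|+\|v\|).
\end{equation}

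Let $\cA_0$ be the space of continuous functions on the closed right half-plane that are holomorphic inside and vanish at infinity, with the supremum norm. The map $\zeta\mapsto(1-\zeta)/(1+\zeta)$ identifies $\cA_0$ with the functions in the disc algebra that vanish at $-1$. We have $\cL g\in\cA_0$ with norm $\|\hat g\|_\infty$. These transforms are dense in $\cA_0$, since they include $(1+\zeta)^{-k}$ for all $k\geq1$.

Bourgain proved that bounded operators from the disc algebra to a Hilbert space are $2$-summing. By Pietsch's domination theorem, his result takes the following form.

\begin{theorem}[Bourgain \cite{Bour84}, see also {\cite[Chapter III.I]{Woj91}}]\label{thm:bourgain}
There is an absolute constant $K_B$ such that for every bounded linear operator $\Phi$ from the disc algebra to a complex Hilbert space there is a probability measure $\nu$ on the unit circle with $\|\Phi f\|\leq K_B\|\Phi\|\|f\|_{L_2(\nu)}$ for all $f$.
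\end{theorem}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold. Then the following are equivalent.
\begin{itemize}
\item[(i)] The OCP is strictly dissipative with a quadratic storage function.
\item[(ii)] $|p|_*<\infty$.
\item[(iii)] For every $z\in X$ there are $\phi_n\in\mathbb{C}$ with $\sum_{n\in\mathbb{Z}}|\phi_n|<\infty$ and
\[
J_z(t)=\sum_{n\in\mathbb{Z}}\phi_ne^{i\pi nt}\qquad\forall t\in[0,1].
\]
\end{itemize}
Moreover,
\begin{equation}\label{eq:twosided}
K^{-1}|q|_*^2\leq\cq\leq K|q|_*^2.
\end{equation}
If $(A,B)$ is approximately controllable, then every polynomial storage function that is bounded from below is quadratic.
\end{theorem}
\begin{proof}
By \eqref{eq:smooth}, (ii) is equivalent to $|q|_*<\infty$. The two estimates in \eqref{eq:twosided} are obtained in the first two steps.

\textbf{(i) $\rightarrow$ (ii)}: Let $\lambda$ be a quadratic storage function with $d=d(\lambda)<\infty$. By Lemma~\ref{lem:shift}, $\lambda(x_e+z)=\lambda(x_e)+\langle q,z\rangle+\langle z,Pz\rangle$ with a self-adjoint $P$, and $\Lambda(\lambda)=\|P\|$. Since $d+\theta\langle q,z\rangle+\theta^2\langle z,Pz\rangle\geq0$ for all $\theta\in\R$, we have
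\[
P\geq0,\qquad\langle q,z\rangle^2\leq4d\langle z,Pz\rangle.
\]
From \eqref{eq:diss} and \eqref{eq:shift} with $w=0$ we get $2\langle Pz,A_\omega z\rangle\leq2\langle Pz,Az\rangle\leq\|Cz\|^2$. Hence the Hilbert norm given by
\begin{equation}\label{eq:Hnorm}
\|z\|_H^2=\langle z,Pz\rangle+(1+\|C\|^2)\int_0^\infty\|\cS(t)z\|^2dt\leq K(1+\|P\|)\|z\|^2
\end{equation}
does not increase along $\cS$. Thus $\cS$ extends to a strongly continuous contraction semigroup on the completion $H$ of $X$ in this norm. By Sz.-Nagy's unitary dilation theorem and the spectral theorem, $F_g$ is a contraction on the complexification of $H$ for every $g\in\cG$. The functional $\langle q,\cdot\rangle$ has norm at most $2\sqrt d$ on $H$. Therefore $|\langle q,F_gz\rangle|\leq2\sqrt d\,\|z\|_H$, and $|q|_*^2\leq Kc(\lambda)$.

\textbf{(ii) $\rightarrow$ (i)}: If $q=0$, we take $W=0$ in Lemma~\ref{lem:template}. Let $q\neq0$. The map
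\[
\Phi:\cL g\mapsto\int_0^\infty g(t)\cS(t)^*q\,dt\in\XC
\]
extends to a linear operator on $\cA_0$ of norm at most $\sqrt2\,|q|_*$. We extend it to the disc algebra by $\Phi1=0$, which at most doubles the norm, and apply Theorem~\ref{thm:bourgain}. We transfer the resulting measure to the imaginary axis and discard its mass at infinity, where $\cL g$ vanishes. This gives a positive measure $\nu$ on $\R$ with $\nu(\R)\leq1$ and
\[
\|\Phi\cL g\|\leq K|q|_*\|\hat g\|_{L_2(\nu)}\qquad\forall g\in L_1(0,\infty;\mathbb{C}).
\]
So $\hat g\mapsto\Phi\cL g$ defines a bounded operator $\Psi$ on the closure of these functions $\hat g$ in $L_2(\nu)$. For $z\in X$ put
\[
N(z):=\|\Psi^*z\|=\sup\big\{|\langle q,F_gz\rangle|:g\in L_1(0,\infty;\mathbb{C}),\ \|\hat g\|_{L_2(\nu)}\leq1\big\}.
\]
Then $N(z)^2=\langle z,P_1z\rangle$ with a self-adjoint $P_1\geq0$ and $\|P_1\|\leq K|q|_*^2$.

We have $F_g\cS(\tau)=F_{g(\cdot-\tau)}$, and translating $g$ does not change $|\hat g|$. Hence $N(\cS(\tau)z)\leq N(z)$. Choosing $g=\tau^{-1}1_{[0,\tau]}$ and letting $\tau\to0$, we also obtain $|\langle q,z\rangle|\leq N(z)$. In particular, $P_1\neq0$. The function $W=\varepsilon N^2$ with $\varepsilon=\kappa/(2\|P_1\|)$ satisfies \eqref{eq:W}, and
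\[
\langle q,z\rangle+W(z)\geq-N(z)+\varepsilon N(z)^2\geq-\frac{1}{4\varepsilon}=-\frac{\|P_1\|}{2\kappa}.
\]
Thus $\lambda_W$ is a quadratic storage function with $c(\lambda_W)\leq K|q|_*^2$.

\textbf{(ii) $\rightarrow$ (iii)}: Fix $z\in X$. The functional $\hat g\mapsto\langle p,F_gz\rangle$ is bounded on a subspace of $C_0(\R)$. By the theorems of Hahn--Banach and Riesz it is given by a finite complex measure $\mu$. As $g$ is arbitrary, $\langle p,\cS(t)z\rangle=\int e^{-i\xi t}d\mu(\xi)$ for $t\geq0$. Choose $\psi\in C_c^\infty(-\frac12,\frac32)$ with $\psi(t)=e^{\omega t}$ on $[0,1]$. The function $\psi(t)\int e^{-i\xi t}d\mu(\xi)$ equals $J_z(t)+\langle p,z\rangle$ on $[0,1]$. Its Fourier coefficients on $(-\frac12,\frac32)$ are $\frac12\int\hat\psi(\pi n+\xi)\,d\mu(\xi)$. They are absolutely summable because $\sup_\xi\sum_n|\hat\psi(\pi n+\xi)|<\infty$.

\textbf{(iii) $\rightarrow$ (ii)}: The functions on $[0,1]$ with an expansion as in (iii), normed by the infimum of $\sum|\phi_n|$, form a Banach space that is continuously embedded in $C([0,1])$. By the closed graph theorem, $z\mapsto\langle p,\cT(\cdot)z\rangle$ is bounded from $X$ to this space, say with norm $K_p$. Hence
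\begin{equation}\label{eq:local}
\Big|\int g(t)\langle p,\cT(t)z\rangle\,dt\Big|\leq K_p\|\hat g\|_\infty\|z\|\qquad\text{if }\operatorname{supp}g\subset[0,1].
\end{equation}
Choose $\chi\in C_c^\infty(0,1)$ with $\sum_{k\in\mathbb{Z}}\chi(t-k/2)=1$. For $g\in\cG$ and $k\geq-1$ put $t_k=\max\{k/2,0\}$ and
\[
g_k(t)=e^{-\omega t}\chi(t+t_k-k/2)\,g(t+t_k).
\]
Each $g_k$ is supported in $[0,1]$. It is a translate of $g$ multiplied by one of two fixed test functions, whose Fourier transforms are integrable, so $\|\hat g_k\|_\infty\leq K$. By \eqref{eq:local},
\[
|\langle p,F_gz\rangle|=\Big|\sum_{k\geq-1}\int g_k(t)\langle p,\cT(t)\cS(t_k)z\rangle\,dt\Big|\leq KK_p\sum_{k\geq-1}e^{-t_k}\|z\|,
\]
which proves (ii).

\textbf{Polynomial storage functions}: Let $\lambda$ be a polynomial storage function that is bounded from below. For $w\in C^1([0,T];U)$ the solution of $\dot z=Az+Bw$, $z(0)=0$, is classical. We integrate \eqref{eq:diss} along $(x_e+\theta z,u_e+\theta w)$, $\theta\in\R$, and find that $\lambda(x_e+\theta z(T))$ is bounded from above by a constant multiple of $1+\theta^2$. Being also bounded from below, this polynomial in $\theta$ has degree at most two. The homogeneous parts of $\lambda(x_e+\cdot)$ of higher degree therefore vanish at all such states $z(T)$. These states are dense if $(A,B)$ is approximately controllable.
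\end{proof}

Next we ask when all linear terms are covered. The relevant condition is
\begin{equation}\label{eq:calculus}
\sup_{g\in\cG}\|F_g\|<\infty,
\end{equation}
which expresses that $\omega I-A$ has a bounded $H^\infty$-calculus on the right half-plane, cf.\ \cite[Section 5.3]{Haa06} and \cite{HaaR13}. We compare it with the Lyapunov inequality of \cite{GMS21}, written in the form used in \cite{GPS22}:
\begin{equation}\label{eq:lyap}
\exists\,m>0:\qquad\|Cz\|^2-2\langle Pz,Az\rangle\geq m\|z\|^2\qquad\forall z\in D(A).
\end{equation}

\begin{corollary}\label{cor:all}
Let Assumption~\ref{as:main} hold.
\begin{itemize}
\item[(a)] The OCP is strictly dissipative with a quadratic storage function for every $p\in X$ if and only if \eqref{eq:calculus} holds. Otherwise, the vectors $p$ with this property form a meagre subset of $X$.
\item[(b)] If \eqref{eq:lyap} has a self-adjoint elliptic solution $P\in L(X,X)$, then \eqref{eq:calculus} holds. The converse is true if $\cT$ is analytic.
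\end{itemize}
\end{corollary}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} and the Banach--Steinhaus theorem. If $P$ is an elliptic solution of \eqref{eq:lyap}, then \eqref{eq:Hnorm} defines an equivalent norm in which, as before, all $F_g$ with $g\in\cG$ are contractions.

For the converse we use a theorem of Le Merdy \cite{LeM98}, see also \cite[Section 7.3]{Haa06}. It states that a bounded analytic semigroup on a Hilbert space, whose negative generator is injective and has a bounded $H^\infty$-calculus on the right half-plane, is contractive in an equivalent Hilbert norm. Let $\|\cdot\|_H$ be such a norm for $\cS$. For small $\varepsilon>0$ the function $W=\varepsilon\|\cdot\|_H^2$ satisfies \eqref{eq:W}. By \eqref{eq:template} with $w=0$, the elliptic form $\langle z,P_0z\rangle+W(z)$ solves \eqref{eq:lyap}.
\end{proof}

\section{Sufficient conditions with a modulus of continuity}

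When \eqref{eq:calculus} fails, the answer depends on the linear term. We measure its regularity by the largest cost that can accumulate in a short time,
\[
\eta(t):=\sup\{|J_z(\sigma)|:0\leq\sigma\leq t,\ \|z\|\leq1\}=\sup_{0\leq\sigma\leq t}\|\cT(\sigma)^*p-p\|.
\]
For every $s$ we have $\eta(t)\to0$ as $t\to0$. The next lemma starts from a known logarithmic estimate. The gain in the analytic case comes from a convexity argument that is classical for Schauder bases, cf.\ \cite{McCS65,Jam72}.

\begin{lemma}\label{lem:log}
There is $\beta\in(0,1]$, with $\beta<1$ if $\cT$ is analytic, such that
\[
|r|_*\leq K\log^\beta(e/\tau)\big(\|r\|+\tau\|A^*r\|\big)\qquad\forall r\in D(A^*),\ \tau\in(0,1].
\]
\end{lemma}
\begin{proof}
It suffices to show that
\begin{equation}\label{eq:HR}
\|F_g\cS(\tau)\|\leq K\log^\beta(e/\tau)\qquad\forall g\in\cG,\ \tau\in(0,1].
\end{equation}
Indeed, $\langle r,F_gz\rangle=\langle r,F_g\cS(\tau)z\rangle-\int_0^\tau\langle A_\omega^*r,F_g\cS(t)z\rangle\,dt$ and $\int_0^\tau\log^\beta(e/t)\,dt\leq K\tau\log^\beta(e/\tau)$. With $\beta=1$, estimate \eqref{eq:HR} holds for every exponentially stable semigroup on a Hilbert space by \cite[Theorem 3.3]{HaaR13}.

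Now let $\cT$ be analytic, so that $\cS$ is bounded analytic. There is a contour $\Gamma$, consisting of two rays from the origin into the open left half-plane, on which $\zeta(\zeta I-A_\omega)^{-1}$ is bounded and for which
\[
F_gA_\omega\cS(t)=\frac1{2\pi i}\int_\Gamma\cL g(-\zeta)\,e^{t\zeta}\zeta(\zeta I-A_\omega)^{-1}d\zeta.
\]
For $g\in\cG$ this operator has norm at most $K/t$. By integration,
\begin{equation}\label{eq:octave}
\|F_g(\cS(t)-\cS(t'))\|\leq K\qquad\text{if }0<t\leq t'\leq2t.
\end{equation}
Let $b_j$ be the supremum of $\|F_g(\cS(\tau)-\cS(2^{2^j}\tau))\|$ over $g\in\cG$ and $\tau>0$, so that $b_0\leq K$. Given $g$, $\tau$ and a unit vector $z\in\XC$, put $\sigma=2^{2^j}\tau$, $\sigma'=2^{2^j}\sigma$ and
\[
y_1=F_g(\cS(\tau)-\cS(\sigma))z,\qquad y_2=F_g(\cS(\sigma)-\cS(\sigma'))z.
\]
By \eqref{eq:octave}, both of the vectors
\begin{align*}
\cS(\sigma)y_1&=F_g(\cS(\sigma+\tau)-\cS(2\sigma))z,\\
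y_2-\cS(\sigma)y_2&=F_g(\cS(\sigma)-\cS(2\sigma))z-F_g(\cS(\sigma')-\cS(\sigma'+\sigma))z
\end{align*}
have norm at most $K$. Their sum is $y_2-\cS(\sigma)(y_2-y_1)$, and hence $\|y_2\|^2\leq2M^2\|y_2-y_1\|^2+K$. The parallelogram law now gives
\[
\|y_1+y_2\|^2\leq2\|y_1\|^2+\Big(2-\frac1{2M^2}\Big)\|y_2\|^2+K.
\]
Define $\beta\in(0,1)$ by $4^\beta=4-1/(2M^2)$. We have shown that $b_{j+1}^2\leq4^\beta b_j^2+K$, whence $b_j\leq K2^{j\beta}$. For $\tau\in(0,1]$ let $j\geq0$ be minimal with $2^{2^j}\tau\geq1$. Then $2^j\leq K\log(e/\tau)$ and $\|F_g\cS(\tau)\|\leq b_j+M\|F_g\cS(1)\|$. The last term is bounded by the general case, and \eqref{eq:HR} follows.
\end{proof}

\begin{theorem}\label{thm:dini}
Let Assumption~\ref{as:main} hold. The OCP is strictly dissipative with a quadratic storage function in each of the following cases:
\begin{itemize}
\item[(a)] $\int_0^1\eta(t)\,t^{-1}dt<\infty$;
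\item[(b)] $\cT$ is analytic and $\eta(t)=O(|\log t|^{-1})$ as $t\to0$.
\end{itemize}
If $s$ is bounded with $\|A^{-*}s\|\leq1$, and $\|v\|\leq1$, then $\cq\leq K\log^2(e+\|s\|)$.
\end{theorem}
\begin{proof}
For $j\geq0$ let $\tau_j=\exp(1-2^j)$ and $p_j=\tau_j^{-1}\int_0^{\tau_j}\cT(t)^*p\,dt$. Then $p_j\in D(A^*)$, and both $\|p_j-p\|$ and $\tau_j\|A^*p_j\|$ are at most $\eta(\tau_j)$. Lemma~\ref{lem:log} with $\tau=\tau_{j+1}$ gives $|p_{j+1}-p_j|_*\leq K2^{j\beta}\eta(\tau_j)$. Hence
\[
|p|_*\leq|p_0|_*+K\sum_{j\geq0}2^{j\beta}\eta(\tau_j),
\]
where $|p_0|_*<\infty$ by \eqref{eq:smooth}. In case (a) the series converges because $2^{j-1}\eta(\tau_j)\leq\int_{\tau_j}^{\tau_{j-1}}\eta(t)\,t^{-1}dt$ for $j\geq1$. In case (b) it converges because $\eta(\tau_j)=O(2^{-j})$ and $\beta<1$. Now Theorem~\ref{thm:main} applies.

For the last claim, Lemma~\ref{lem:log} with $\tau=(1+\|s\|)^{-1}$ yields $|p|_*\leq K\log(e+\|s\|)$. We conclude with \eqref{eq:smooth} and \eqref{eq:twosided}.
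\end{proof}

\begin{remark}
For bounded $s$ we have $\eta(t)=O(t)$, so under Assumption~\ref{as:main} the range condition of \cite[Corollary 14]{GPS22} can always be met. If $s$ is an admissible observation functional, i.e., $\int_0^1s(\cT(t)z)^2dt$ is bounded by a multiple of $\|z\|^2$ on $D(A)$, then $\eta(t)=O(\sqrt t)$ and (a) applies as well. For the heat equation in \cite[Section 5]{GMS21} the generator is self-adjoint. Hence \eqref{eq:calculus} holds and no condition on $s$ is needed.
\end{remark}

\section{Examples}

The first example shows that neither the exponent $1$ in Theorem~\ref{thm:dini}(b) nor the exponent $2$ in the bound on $\cq$ can be lowered. The system is exponentially stable and the whole state is penalized. In particular, Assumption~\ref{as:main} holds, as do the spectral assumptions of \cite{GMS21}.

\begin{theorem}\label{thm:example}
Let $0<\gamma<1$. There are a Hilbert space $X$, an exponentially stable analytic semigroup on $X$ and $B\in L(\R,X)$ such that $(A,B)$ is approximately controllable and the following holds for $\ell(x,u)=\|x\|^2+u^2+s(x)$.
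\begin{itemize}
\item[(a)] There is an unbounded $s$ with $\eta(t)=O(|\log t|^{-\gamma})$ as $t\to0$ for which the OCP is strictly dissipative, but no polynomial storage function is bounded from below.
\item[(b)] There are bounded $s_N$ with $\|A^{-*}s_N\|=1$ and $\|s_N\|\to\infty$ for which
\[
\cq\geq K^{-1}\log^{2\gamma}(e+\|s_N\|),
\]
whereas the storage functions of Theorem~\ref{thm:analytic} satisfy $c(\lambda)\leq K$.
\end{itemize}
\end{theorem}
\begin{proof}
We use a multiplier on a trigonometric basis whose weight has both a zero and a pole, cf.\ \cite{STW03,Schw16}.

\textbf{The system.} Fix $a\in(\gamma,1)$, put $\vartheta=(1-a)/2$ and let
\[
X=L_2\big((0,\pi),\varrho(\xi)\,d\xi\big),\qquad\varrho(\xi)=\tan^a(\xi/2),\qquad e_n(\xi)=\cos(n\xi),\quad n\geq0.
\]
The periodic weight $|\tan(\xi/2)|^a$ satisfies Muckenhoupt's condition $A_2$, since its zero and its pole have order $a<1$. By \cite{HMW73}, the partial sum operators of Fourier series are uniformly bounded on the corresponding weighted $L_2$-space. So $(e_n)$ is a Schauder basis of $X$, and we write $x=\sum x_ne_n$. As $\varrho$ and $1/\varrho$ are integrable, $\|e_n\|\leq K$ and $|x_n|\leq K\|x\|$. Summation by parts shows that
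\[
\Big\|\sum m_nx_ne_n\Big\|\leq K\Big(\sup_n|m_n|+\sum_n|m_{n+1}-m_n|\Big)\|x\|
\]
for all sequences $(m_n)$ of bounded variation. Define
\[
\cT(t)x=\sum_{n\geq0}e^{-2^nt}x_ne_n,\qquad Bu=u\sum_{n\geq0}2^{-n}e_n.
\]
The sequence $(e^{-2^nt})_n$ is decreasing, and $(2^nte^{-2^nt})_n$ is unimodal with values in $[0,1]$. Hence $\cT$ is a strongly continuous semigroup with $\|\cT(t)\|\leq Me^{-t}$ and $\|tA\cT(t)\|\leq K$, where $(Ax)_n=-2^nx_n$. It is thus exponentially stable and analytic, and we take $\omega=0$.

If $B^*\cT(t)^*y=\sum2^{-n}\langle y,e_n\rangle e^{-2^nt}$ vanishes for all $t\geq0$, then letting $t\to\infty$ shows successively that all $\langle y,e_n\rangle$ vanish. So $y=0$, and $(A,B)$ is approximately controllable.

\textbf{Test vectors.} The function $D_N=e_1+\dots+e_N$ satisfies $|D_N(\xi)|\leq K\min\{N,1/\xi\}$. Therefore
\[
\|D_N\|^2\leq K\Big(\int_0^{1/N}N^2\xi^a\,d\xi+\int_{1/N}^{\pi/2}\xi^{a-2}\,d\xi+\int_{\pi/2}^\pi\varrho\,d\xi\Big)\leq KN^{2\vartheta}.
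\]
Define $E_N\in X$ by
\[
\langle E_N,x\rangle=\sum_{n=1}^N(-1)^nx_n=\frac2\pi\int_0^\pi x(\xi)D_N(\pi-\xi)\,d\xi.
\]
The sum shows that $E_N\in D(A^*)$ and $\|A^*E_N\|\leq K2^N$. Since $1/\varrho(\xi)=\varrho(\pi-\xi)$, the integral shows that $\|E_N\|\leq\frac2\pi\|D_N\|\leq KN^\vartheta$.

For $r\in X$ we have $\langle r,F_gD_N\rangle=\sum_{n=1}^N\cL g(2^n)\langle r,e_n\rangle$. By density,
\[
\Big|\sum_{n=1}^Nf(2^n)\langle r,e_n\rangle\Big|\leq|r|_*\|D_N\|\|f\|_\infty\qquad\forall f\in\cA_0\setminus\{0\}.
\]
The functions
\[
f_\varepsilon(\zeta)=\zeta^{i\pi/\log2}\,\frac{\zeta}{(\varepsilon+\zeta)(1+\varepsilon\zeta)},\qquad\varepsilon>0,
\]
belong to $\cA_0$, are bounded by $\exp(\pi^2/(2\log2))$, and satisfy $f_\varepsilon(2^n)\to(-1)^n$ as $\varepsilon\to0$. We conclude that
\begin{equation}\label{eq:lower}
|r|_*\geq K^{-1}N^{-\vartheta}\Big|\sum_{n=1}^N(-1)^n\langle r,e_n\rangle\Big|\qquad\forall r\in X,\ N\geq1.
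\end{equation}

\textbf{Proof of (a).} Let $k_n=n^{-\vartheta-\gamma}$ and
\[
p=\sum_{n\geq1}(k_n-k_{n+1})E_n.
\]
The $n$-th term has norm at most $Kn^{-1-\gamma}$. So the series converges, and its tail beyond $N$ has norm at most $KN^{-\gamma}$. The image of the $N$-th partial sum under $A^*$ has norm at most $K2^N$. Consequently, $\eta(t)\leq K(2^Nt+N^{-\gamma})$ for all $N\geq1$. The choice $N=\lceil\frac12\log_2(e/t)\rceil$ gives $\eta(t)=O(|\log t|^{-\gamma})$.

On the other hand, $\langle p,e_n\rangle=(-1)^nk_n$ for $n\geq1$, and \eqref{eq:lower} yields
\[
|p|_*\geq K^{-1}N^{1-2\vartheta-\gamma}=K^{-1}N^{a-\gamma}\qquad\forall N\geq1.
\]
Thus $|p|_*=\infty$, and $s=\langle p,A\,\cdot\rangle$ is unbounded by \eqref{eq:smooth}. The claim follows from Theorems~\ref{thm:analytic} and~\ref{thm:main}.

\textbf{Proof of (b).} Take $p=E_N/\|E_N\|$ and $s_N=A^*p$. Since $|\langle E_N,e_1\rangle|=1$, we have $\|E_N\|\geq K^{-1}$ and $\|s_N\|\leq K2^N$. By \eqref{eq:lower}, $|p|_*\geq K^{-1}N^{1-2\vartheta}=K^{-1}N^a$. Now \eqref{eq:smooth} shows that $\|s_N\|\to\infty$ and that $|q|_*\geq K^{-1}N^a$ for all sufficiently large $N$, to which we restrict the sequence. By \eqref{eq:twosided},
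\[
\cq\geq K^{-1}N^{2a}\geq K^{-1}\log^{2\gamma}(e+\|s_N\|).
\]
Finally, $\|q\|\leq K$ by Lemma~\ref{lem:shift}, so Theorem~\ref{thm:analytic} gives $c(\lambda)\leq K$.
\end{proof}

The second example shows that analyticity cannot be dropped in Corollary~\ref{cor:all}(b). It rests on Pisier's theorem \cite{Pis97}: there is an operator $V$ on a complex Hilbert space $H$ that is not similar to a contraction, although $\|f(V)\|\leq K\sup_{|\zeta|\leq1}|f(\zeta)|$ for all polynomials $f$. The passage from $V$ to a semigroup by a Cayley transform is due to Le Merdy \cite{LeM98}, see also \cite{Fack14}, and the use of rescaled direct sums goes back to Chernoff \cite{Cher76}.

\begin{theorem}\label{thm:pisier}
There is an exponentially stable semigroup on a Hilbert space such that, for all $B$, $C$, $R$, $s$ and $v$ as in Section~2, the OCP is strictly dissipative with a quadratic storage function, while \eqref{eq:lyap} has no self-adjoint elliptic solution $P\in L(X,X)$.
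\end{theorem}
\begin{proof}
Let $0<\theta_k<1$ with $\theta_k\to1$, and put $A_k=(\theta_kV-I)(\theta_kV+I)^{-1}$. This operator is bounded with spectrum in the open left half-plane. So there is $G_k\geq0$ with $2\operatorname{Re}(G_kz,A_kz)=-\|z\|^2$, where $(\cdot,\cdot)$ is the scalar product of $H$. With $\mu_k=\|G_k\|$ we define
\[
X=\bigoplus_{k\geq1}H,\qquad A=\bigoplus_{k\geq1}(\mu_kA_k-I),
\]
where $A$ has its maximal domain, and regard $X$ as a real space.

If $f$ is bounded and holomorphic on the open right half-plane, then $f(I-\mu_kA_k)=\tilde f(\theta_kV)$ with $\tilde f(\zeta)=f\big(1+\mu_k\frac{1-\zeta}{1+\zeta}\big)$. The Taylor series of $\tilde f(\theta_k\,\cdot)$ converges uniformly on the closed disc. Hence
\[
\|f(I-\mu_kA_k)\|\leq K\sup_{\operatorname{Re}\zeta>1}|f(\zeta)|.
\]
For $f(\zeta)=e^{-t\zeta}$ this shows that $A$ generates a strongly continuous semigroup with $\|\cT(t)\|\leq Ke^{-t}$, so we take $\omega=0$. For $f=\cL g$ it gives $\|F_g\|\leq K$ for all real-valued $g\in\cG$. As $\cG$ is closed under taking real and imaginary parts, \eqref{eq:calculus} holds. The first claim follows from Corollary~\ref{cor:all}(a).

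Suppose that $P$ is an elliptic solution of \eqref{eq:lyap}. The form $\langle z,Pz\rangle+\langle iz,P(iz)\rangle$ is Hermitian. Its restriction to the $k$-th summand is given by a complex-linear operator $P_k$ on $H$ with
\[
K_1^{-1}I\leq P_k\leq K_1I,\qquad2\mu_k\operatorname{Re}(P_kz,A_kz)\leq K_1\|z\|^2,
\]
where $K_1$ does not depend on $k$. Then $P_k'=P_k+K_1G_k/\mu_k$ lies between $K_1^{-1}I$ and $2K_1I$ and satisfies $\operatorname{Re}(P_k'z,A_kz)\leq0$. For $z=(\theta_kV+I)y$ this reads $\theta_k^2(P_k'Vy,Vy)\leq(P_k'y,y)$. A cluster point $P'$ of $(P_k')$ in the weak operator topology is elliptic and satisfies $V^*P'V\leq P'$. So $V$ is similar to a contraction, which is a contradiction.
\end{proof}

\section{Conclusion}

For exponentially detectable problems with invertible generator, bounded input and output operators and elliptic control weight, strict dissipativity persists for all linear state costs that are continuous on $D(A)$. Quadratic storage functions certify it exactly under the Fourier condition of Theorem~\ref{thm:main}, and under approximate controllability polynomials of higher degree do no better. For analytic semigroups, the modulus $|\log t|^{-\gamma}$ guarantees this condition if and only if $\gamma\geq1$. For general semigroups we proved that $\gamma>1$ suffices and that $\gamma<1$ does not, but we have not decided the case $\gamma=1$. Our counterexample is a Fourier multiplier on a weighted space, and we have not addressed whether the same failure occurs for differential operators.

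\begin{thebibliography}{99}

\bibitem{AnAR12} D.~Angeli, R.~Amrit, and J.~B. Rawlings. On average performance and stability of economic model predictive control. \emph{IEEE Trans. Autom. Control}, 57:1615--1626, 2012.

\bibitem{BerP98} H.~Bercovici and B.~Prunaru. Quasiaffine transforms of polynomially bounded operators. \emph{Arch. Math.}, 71:384--387, 1998.

\bibitem{Bour84} J.~Bourgain. New Banach space properties of the disc algebra and $H^\infty$. \emph{Acta Math.}, 152:1--48, 1984.

\bibitem{CMW26} Q.~Chen, A.~Mironchenko, and F.~Wirth. From detectability of abstract linear systems to exponential output-to-state stability and back. arXiv:2609.35735, 2026.

\bibitem{Cher76} P.~R. Chernoff. Two counterexamples in semigroup theory on Hilbert space. \emph{Proc. Amer. Math. Soc.}, 56:253--255, 1976.

\bibitem{CurZ95} R.~F. Curtain and H.~Zwart. \emph{An Introduction to Infinite-Dimensional Linear Systems Theory}. Springer, 1995.

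\bibitem{Fack14} S.~Fackler. Regularity properties of sectorial operators: counterexamples and open problems. arXiv:1407.1142, 2014.

\bibitem{Grue13} L.~Gr\"une. Economic receding horizon control without terminal constraints. \emph{Automatica}, 49:725--734, 2013.

\bibitem{GruG18} L.~Gr\"une and R.~Guglielmi. Turnpike properties and strict dissipativity for discrete time linear quadratic optimal control problems. \emph{SIAM J. Control Optim.}, 56:1282--1302, 2018.

\bibitem{GruG21} L.~Gr\"une and R.~Guglielmi. On the relation between turnpike properties and dissipativity for continuous time linear quadratic optimal control problems. \emph{Math. Control Relat. Fields}, 11:169--188, 2021.

\bibitem{GMS21} L.~Gr\"une, D.~Muff, and M.~Schaller. Conditions for strict dissipativity of infinite-dimensional generalized linear-quadratic problems. arXiv:2104.10072, 2021.

\bibitem{GruM16} L.~Gr\"une and M.~A. M\"uller. On the relation between strict dissipativity and turnpike properties. \emph{Syst. Control Lett.}, 90:45--53, 2016.

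\bibitem{GPS22} L.~Gr\"une, F.~Philipp, and M.~Schaller. Strict dissipativity for generalized linear-quadratic problems in infinite dimensions. arXiv:2202.08178, 2022.

\bibitem{Haa06} M.~Haase. \emph{The Functional Calculus for Sectorial Operators}. Birkh\"auser, 2006.

\bibitem{HaaR13} M.~Haase and J.~Rozendaal. Functional calculus for semigroup generators via transference. \emph{J. Funct. Anal.}, 265:3345--3368, 2013.

\bibitem{HMW73} R.~Hunt, B.~Muckenhoupt, and R.~Wheeden. Weighted norm inequalities for the conjugate function and Hilbert transform. \emph{Trans. Amer. Math. Soc.}, 176:227--251, 1973.

\bibitem{Jam72} R.~C. James. Super-reflexive spaces with bases. \emph{Pacific J. Math.}, 41:409--419, 1972.

\bibitem{LeM98} C.~Le~Merdy. The similarity problem for bounded analytic semigroups on Hilbert space. \emph{Semigroup Forum}, 56:205--224, 1998.

\bibitem{McCS65} C.~A. McCarthy and J.~Schwartz. On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton. \emph{Comm. Pure Appl. Math.}, 18:191--201, 1965.

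\bibitem{MirS23} A.~Mironchenko and F.~Schwenninger. Coercive quadratic converse ISS Lyapunov theorems for linear analytic systems. arXiv:2303.15093, 2023.

\bibitem{Mlak74} W.~Mlak. Algebraic polynomially bounded operators. \emph{Ann. Polon. Math.}, 29:133--139, 1974.

\bibitem{Pis97} G.~Pisier. A polynomially bounded operator on Hilbert space which is not similar to a contraction. \emph{J. Amer. Math. Soc.}, 10:351--369, 1997.

\bibitem{Schw16} F.~L. Schwenninger. On measuring unboundedness of the $H^\infty$-calculus for generators of analytic semigroups. \emph{J. Funct. Anal.}, 271:49--84, 2016.

\bibitem{STW03} M.~N. Spijker, S.~Tracogna, and B.~D. Welfert. About the sharpness of the stability estimates in the Kreiss matrix theorem. \emph{Math. Comp.}, 72:697--713, 2003.

\bibitem{Will72a} J.~C. Willems. Dissipative dynamical systems. I. General theory. \emph{Arch. Rational Mech. Anal.}, 45:321--351, 1972.

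\bibitem{Will72b} J.~C. Willems. Dissipative dynamical systems. II. Linear systems with quadratic supply rates. \emph{Arch. Rational Mech. Anal.}, 45:352--393, 1972.

\bibitem{Woj91} P.~Wojtaszczyk. \emph{Banach Spaces for Analysts}. Cambridge University Press, 1991.

\end{thebibliography}
\end{document}
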